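# A Midpoint Proof of the Existence of Leadership Equilibria in Regular Social Purpose Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilles, Mallozzi and Messalli (2021) state that every *regular* social purpose game has a partial cooperative leadership equilibrium at every level of cooperation. In these games contributions lie in a compact interval, the common benefit is increasing and concave in their sum, costs are increasing and convex, and all these functions are continuously differentiable.

We give a short, self-contained proof. A comparison at the midpoint of two equilibria shows that the followers' least equilibrium total is Lipschitz in the leaders' total. The Weierstrass theorem then applies to the leaders' worst-case payoff.

We also give short derivations of the stability criteria for *strict* games with unique equilibria, correcting the direction of one inequality. Such a game has a stable level of cooperation if its two highest-ranked players are identical, but need not have one otherwise.

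**Keywords:** Partial cooperation; Leadership equilibrium; Potential games; Aggregative games.

**JEL classification:** C71, C72

## 1 Introduction: Pessimistic leadership in social purpose games

In this paper we revisit the existence theorem of Gilles, Mallozzi and Messalli (2021, Proposition 4.1), henceforth GMM, on which their theory of emergent collaboration is built. Players make costly contributions to a common benefit. A coalition of cooperators moves first, and the remaining players respond with a Nash equilibrium. If several responses are possible, the coalition plans for the worst one. The theorem says that in a regular game this maximin problem has a solution, called a *partial cooperative leadership equilibrium* (PCLE).

Our purpose is to prove this theorem under the same hypotheses, using only elementary convexity and the Weierstrass theorem.

**Leadership in social purpose games.** The only earlier proof that we know is the one in GMM. It shows that the followers' equilibrium correspondence is non-empty, compact valued and upper hemi-continuous. It then notes that payoffs are continuous and quasi-concave, and refers to the proof of Theorem 2.6 in Chakrabarti, Gilles and Lazarova (2011) for the conclusion.

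The listed properties do not by themselves ensure that a maximin is attained, as Example 2.1 shows. We make no claim about the cited theorem under its own hypotheses, and we do not use it.

We replace the correspondence by a single number, the least total that the followers contribute in equilibrium. This number determines the coalition's worst case. If it rose too fast between two choices of the coalition, the midpoint of the two responses would be an equilibrium with a total below the least one. Hence it is continuous, and existence follows. The argument needs no fixed point theorem, maximum theorem or hemi-continuity, and it does not require the followers' response to be unique.

**Relationship to the literature.** The model and its potential are due to GMM, and weighted potentials to Monderer and Shapley (1996). That the equilibria of a game with a smooth concave potential are its maximisers is known from Neyman (1997); we include the short argument.

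The closest precedent for our approach is Sherali, Soyster and Murphy (1983), who study the leader's problem in a Cournot market through the followers' joint reaction curve. Least and greatest equilibrium aggregates are a standard tool in Acemoglu and Jensen (2013). Our midpoint comparison is an exchange argument in the style of Topkis (1978), with an average in place of the lattice operations. The contribution here is to combine these ideas into a direct proof for the pessimistic leader.

The stability notion, and the device of taking the largest internally stable coalition, go back to d'Aspremont et al. (1983).

**Structure of the paper.** Section 2 illustrates the difficulty and Section 3 gives the definitions. Section 4.1 contains the entire existence proof. Section 4.2 treats stable coalitions.

## 2 A motivating case: An indifferent follower

In both examples below, players 2 and 3 cooperate and choose $s=x_2+x_3$, after which player 1 chooses $y=x_1$.

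The first example is not a regular social purpose game. It is of a standard type; compare Deepan, Kumam and Chaipunya (2026, Example 4.6).

**Example 2.1** Let all strategies lie in $[0,1]$, with $\pi_1=sy$ and $\pi_i=y-x_i$ for $i=2,3$. These payoffs are continuous and quasi-concave. The follower's best responses form the set $\{1\}$ if $s>0$ and $[0,1]$ if $s=0$, so the response correspondence is non-empty, compact valued and upper hemi-continuous.

The coalition's worst-case payoff is $2-s$ for $s>0$ and $0$ for $s=0$. Its supremum is not attained. ◆

The follower can be indifferent in a regular game as well.

**Example 2.2** Let all strategies lie in $[0,2]$, with $\pi_i=H(s+y)-x_i$. Suppose that $H'(t)$ equals $2-t$ for $t\le1$, equals $1$ on $[1,2]$, and equals $2/t$ for $t\ge2$. The follower's best responses form the interval
$$[\,\max\{1-s,0\},\ \max\{2-s,0\}\,].$$
The worst response for the coalition is the left endpoint, which gives it the payoff $2H(\max\{1,s\})-s$. This is continuous in $s$, so it has a maximum. ◆

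In the first example the least response jumps, and in the second it does not. We show that in a regular game it never jumps.

## 3 Social purpose games

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\overline Q>0$. We write $\sigma(v)$ for the sum of the coordinates of a vector $v$. The words "increasing", "concave" and "convex" are meant in the weak sense.

**Definition 3.1** In a **regular social purpose game** $\Gamma$, each player $i\in N$ chooses $x_i\in[0,\overline Q]$ and receives
$$\pi_i(x)=\alpha_iH(\sigma(x))-g_i(x_i),$$
where

- the weights satisfy $0<\alpha_1\le\dots\le\alpha_n$;
- $H\colon\mathbb R\to\mathbb R$ is continuously differentiable, increasing and concave;
- each $g_i\colon[0,\overline Q]\to\mathbb R$ is continuously differentiable, increasing and convex.

The game is **strict** if, in addition, each $g_i$ is twice differentiable with $g_i''>0$.

At the *level of cooperation* $k\in\{2,\dots,n\}$, the cooperators are $C=\{n-k+1,\dots,n\}$ and the followers are $F=N\setminus C$. For $x^C\in[0,\overline Q]^C$, let $\mathrm{NE}(x^C)$ be the set of Nash equilibria of the game among the followers when $x^C$ is held fixed. If $F$ is empty, this set consists of the empty profile. The coalition's worst-case payoff is
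$$\tilde\pi(x^C)=\min_{y\in \mathrm{NE}(x^C)}\ \sum_{i\in C}\pi_i(y,x^C). \tag{1}$$

**Definition 3.2** A profile $(y_*,x^C_*)$ is a **partial cooperative leadership equilibrium** at level $k$ if $x_*^C$ maximises $\tilde\pi$ on $[0,\overline Q]^C$ and $y_*\in\mathrm{NE}(x^C_*)$ attains the minimum in (1) at $x_*^C$.

## 4 Leadership and stable collaboration

### 4.1 Existence of a leadership equilibrium

The following is Proposition 4.1 of GMM.

**Theorem 4.1** *Every regular social purpose game has a PCLE at each level of cooperation $k\in\{2,\dots,n\}$.*

**Proof.** If $k=n$, any maximiser of the continuous function $\sum_i\pi_i$ on $[0,\overline Q]^N$ is a PCLE. So let $k<n$. For $s\in\mathbb R$ and $y\in[0,\overline Q]^F$ put
$$c(y)=\sum_{j\in F}\frac{g_j(y_j)}{\alpha_j},\qquad P_s(y)=H(s+\sigma(y))-c(y).$$
The function $P_s$ is concave and continuously differentiable. Its set of maximisers $M(s)$ is non-empty and compact, so we may define
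$$r(s)=\min\{\sigma(y)\mid y\in M(s)\}.$$

**Claim A:** *If $s=\sigma(x^C)$, then $\mathrm{NE}(x^C)=M(s)$.*

**Proof of Claim A:** For $j\in F$, the difference $\pi_j(y,x^C)-\alpha_jP_s(y)$ does not depend on $y_j$. So $y$ is an equilibrium exactly when no change of a single coordinate raises $P_s$. Every maximiser has this property. Conversely, if $y$ has it, then $\partial_jP_s(y)(z_j-y_j)\le0$ for all $j\in F$ and $z\in[0,\overline Q]^F$. Concavity gives
$$P_s(z)\le P_s(y)+\sum_{j\in F}\partial_jP_s(y)(z_j-y_j)\le P_s(y).\qquad\square$$

**Claim B:** *For all $s,s'$ we have $|r(s')-r(s)|\le2|s'-s|$.*

**Proof of Claim B:** Suppose not. By symmetry we may assume that
$$d:=\tfrac12\big(r(s')-r(s)\big)>|s'-s|.$$
Choose $y\in M(s)$ and $y'\in M(s')$ with $\sigma(y)=r(s)$ and $\sigma(y')=r(s')$. Put
$$m=\tfrac12(y+y'),\qquad t=s+r(s),\qquad t'=s'+r(s').$$
Then $t'-t=2d+s'-s>d>0$. So the two numbers
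$$s+\sigma(m)=t+d\qquad\text{and}\qquad s'+\sigma(m)=t'-d$$
lie in $[t,t']$ and have sum $t+t'$. Concavity of $H$ and convexity of $c$ therefore give
$$H(t+d)+H(t'-d)\ge H(t)+H(t'),\qquad 2c(m)\le c(y)+c(y').$$
Subtracting, we obtain
$$P_s(m)+P_{s'}(m)\ge P_s(y)+P_{s'}(y'). \tag{2}$$
Since $P_s(m)\le P_s(y)$, it follows that $P_{s'}(m)\ge P_{s'}(y')$, so $m\in M(s')$. But $\sigma(m)=r(s')-d<r(s')$, contradicting the definition of $r(s')$. $\square$

Now let $s=\sigma(x^C)$. Because $H$ is increasing, Claim A shows that the minimum in (1) is attained at any $y\in M(s)$ with $\sigma(y)=r(s)$. Thus
$$\tilde\pi(x^C)=\Big(\sum_{i\in C}\alpha_i\Big)H\big(s+r(s)\big)-\sum_{i\in C}g_i(x_i).$$
By Claim B this is continuous in $x^C$, so it has a maximiser $x^C_*$ on the compact set $[0,\overline Q]^C$. Together with a profile of least total in $M(\sigma(x_*^C))$, this maximiser forms a PCLE. ∎

**Remark 4.2** The proof works for any non-empty coalition. It uses only continuity of the cooperators' costs, and it never uses that the followers' costs are increasing.

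Monotonicity of $H$ can be dropped too. Let $R(s)=\max\{\sigma(y)\mid y\in M(s)\}$. Claim B holds for $R$: if $y$ and $y'$ are chosen with greatest totals, then (2) gives $m\in M(s)$ with $\sigma(m)>R(s)$, again a contradiction. Since $H$ is concave, the worst equilibrium value of the common benefit is $\min\{H(s+r(s)),H(s+R(s))\}$. So $\tilde\pi$ is still continuous. ◆

### 4.2 Stable coalitions of cooperators

For stability we adopt the standing assumption of GMM (Axiom 4.4).

**Axiom 4.3** *The game $\Gamma$ is strict, has a unique Nash equilibrium $x^L(1)$, and has a unique PCLE $x^L(k)$ at each level $k\in\{2,\dots,n\}$.*

Write $X(k)=\sigma(x^L(k))$. For $k\in\{2,\dots,n\}$, the marginal cooperator is $q=n-k+1$. Her gain from joining the coalition is
$$\Delta(k)=\alpha_q\big[H(X(k))-H(X(k-1))\big]-\big[g_q(x_q^L(k))-g_q(x_q^L(k-1))\big].$$

**Definition 4.4** The level $k\in\{2,\dots,n\}$ is **stable** if player $n-k+1$ weakly prefers $x^L(k)$ to $x^L(k-1)$ and, when $k<n$, player $n-k$ weakly prefers $x^L(k)$ to $x^L(k+1)$.

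**Proposition 4.5** *Let $\Gamma$ satisfy Axiom 4.3.*

*(a) The level $k$ is stable if and only if $\Delta(k)\ge0$ and, when $k<n$, also $\Delta(k+1)\le0$.*

*(b) A stable level exists if and only if $\Delta(k)\ge0$ for some $k\in\{2,\dots,n\}$.*

*(c) If $\alpha_{n-1}=\alpha_n$ and $g_{n-1}=g_n$, then a stable level exists.*

**Proof.** Assertion (a) restates the definition, because player $n-k$ is the marginal cooperator at level $k+1$. For (b), necessity follows from (a), and the largest $k$ with $\Delta(k)\ge0$ is stable.

For (c), take $k=2$ and suppose that the two cooperators play their Nash contributions. The other players' Nash contributions then form an equilibrium among the followers. By Claim A it is the only one, since $P_s$ is strictly concave in a strict game. (If $n=2$, there are no followers.) Hence the pair earns at least as much in total at $x^L(2)$ as at $x^L(1)$.

By uniqueness, both profiles are unchanged when the two identical players are swapped. So the two have equal payoffs in each profile. Thus $\Delta(2)\ge0$, and (b) applies. ∎

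**Remark 4.6** Dividing the inequalities in (a) by the relevant weights gives the criterion of GMM (Proposition 4.6), with one correction. The condition $\Delta(k+1)\le0$ reads
$$\frac{g_{n-k}(x^L_{n-k}(k))-g_{n-k}(x^L_{n-k}(k+1))}{\alpha_{n-k}}\ \le\ H(X(k))-H(X(k+1)).$$
Parts (i) and (ii) of that proposition, in the September 2021 version, print the reverse inequality. The direction above is the one that their definition and proof yield. ◆

**Stability under quadratic costs.** Let $\Gamma^s$ be the strict game with $H(t)=t$, $g_i(x_i)=x_i^2$ and $\overline Q\ge\frac12\sum_i\alpha_i$. Write $A_k=\alpha_{n-k+1}+\dots+\alpha_n$. The first assertion below is Proposition 4.7 of GMM.

**Proposition 4.7** *The game $\Gamma^s$ satisfies Axiom 4.3. The level $k$ is stable if and only if*
$$\alpha_{n-k+1}\ge\frac{A_k}{1+\sqrt{2(k-1)}}\qquad\textit{and, when }k<n,\qquad \alpha_{n-k}\le\frac{A_k}{\sqrt{2k}}.$$
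*Moreover, a stable level exists if and only if $\alpha_n\le\sqrt2\,\alpha_{n-1}$.*

**Proof.** Payoffs are additively separable in the contributions. Each follower $j$ has the unique optimal choice $\alpha_j/2$, and the coalition's unique optimum at level $k$ assigns $A_k/2$ to each member. For $k=1$ this describes the unique Nash equilibrium, so the axiom holds.

Put $a=\alpha_{n-k+1}$ and $B=A_{k-1}=A_k-a$. From level $k-1$ to level $k$, the total rises by $\frac12(B+(k-1)a)$ and the marginal cooperator's cost rises by $\frac14(B^2+2aB)$. Hence
$$4\Delta(k)=2(k-1)a^2-B^2.$$
Proposition 4.5(a) now gives the stated inequalities.

Since $B\ge(k-1)a$, we have $4\Delta(k)\le(k-1)(3-k)a^2$. So $\Delta(k)<0$ for $k\ge4$. Also, $\Delta(3)\ge0$ forces the three largest weights to be equal, in which case $\Delta(2)>0$. By Proposition 4.5(b), a stable level therefore exists exactly when $4\Delta(2)=2\alpha_{n-1}^2-\alpha_n^2\ge0$. ∎

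The proof also shows that no stable coalition in $\Gamma^s$ has more than three members, as in the linear-quadratic model of Barrett (1994). If $\alpha_n>\sqrt2\,\alpha_{n-1}$, there is no stable level at all. Thus regularity suffices for a leadership equilibrium, whereas even strictness and uniqueness together do not suffice for a stable level of cooperation.
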